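# Approximately Plausible Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim (2026) shows that conditional Gamma-minimax preserves a decision maker's prior set, a property called Aumann plausibility, exactly when that set is partially identified. This paper asks how far from partial identification a nearly plausible prior set can be. The answer is given by the value of Wald's sequential problem, with the failure of plausibility acting as the discount rate. For finitely many reduced-form parameters the formula is exact, and a failure of size $r$ typically permits a distance of order $r\log(1/r)$. For general reduced forms we obtain a Wasserstein bound that cannot be improved by more than a factor of two. Regular parametric models obey a cube-root law. Its exponent is sharp, does not depend on the dimension, and persists up to one logarithm when the failure is measured in total variation.

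## 1 Introduction

A researcher who faces a set-identified model often holds beliefs that link one identified set to another. She may think that a bias is small on average, or that it varies slowly with the reduced-form parameter. Such beliefs are easy to write as a set of priors, but they sit uneasily with conditional $\Gamma$-minimax, which selects a new worst-case prior after each data realization.

Lim (2026) makes this tension precise. A prior set is *Aumann plausible* if its posterior sets average back to it. It is *partially identified* if it combines one reduced-form prior with separate restrictions on each identified set. When all priors share a predictive distribution, the two properties are equivalent. Lim concludes that the decision maker (DM) should condition only under partially identified ambiguity.

The equivalence concerns exact equalities, and a DM may be willing to tolerate small errors. Suppose she verifies that conditioning raises the worst-case loss of every action by at most one percent on average. Is her prior set then nearly partially identified, and in what sense?

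We show that this static question is answered by sequential analysis. Suppose conditioning inflates worst-case losses by a factor of at most $e^r$. Let $V(r)$ be the maximin value of a statistician who samples from the DM's model, discounts at rate $r$, and earns one for naming the reduced-form parameter correctly. With finitely many reduced-form parameters, the prior set is within a factor $1/V(r)$ of a partially identified set. This bound is attained for every likelihood and every $r$ (Theorem 1). The same factor is the largest possible large-sample inefficiency of the conditional rule (Proposition 3).

With a continuum of reduced-form parameters, the equivalence is unstable in total variation. It remains stable in Wasserstein distance, where the bound is the Bayes risk of estimating the identified set sequentially (Theorem 2). In regular models this risk is $O(r^{1/3})$, and the order is attained in the Gaussian location model.

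Our last theorem weakens the hypothesis to an additive error $\varepsilon$ on bounded losses. The sequential argument then loses a power of $\varepsilon$ that grows with the dimension, since each sample history contributes its own error. A different argument yields the bound $\varepsilon^{1/3}\log(1/\varepsilon)$ in every dimension (Theorem 3).

### 1.1 Related Literature

The closest work is Lim (2026), which builds on the robust Bayesian method of Giacomini and Kitagawa (2021). Lim's proof shows that a plausible set is closed under mixtures with likelihood weights, and then passes to pointwise limits of such weights. We use the first observation in Theorem 3. The limiting step gives no rate, and we know of no earlier quantitative version of the equivalence. Exact conditions for dynamic consistency are studied by Epstein and Schneider (2003), Grünwald and Halpern (2011), and Lim and Park (2026).

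Iancu, Petrik and Subramanian (2015) compare static and recursive risk measures by their largest ratio on nonnegative losses. We adopt this measure. They show that the rectangular hull is the tightest recursive upper bound, and equation (3) below is a version of that fact. They work with a given filtration. We ask what the ratio for a noisy signal implies about the ratio for full revelation of the reduced form.

The $r\log(1/r)$ asymptotics of sequential tests go back to Wald (1947) and Chernoff (1959), and we solve the binary example by the martingale method of Beibel and Lerche (1997). Our contribution is to identify these values with the stability of Aumann plausibility. Appendix A proves a result on nearly additive support functions in the spirit of Kalton and Roberts (1983). It uses the recombination operators of population genetics (Geiringer, 1944; Baake, 2005).

Section 2 gives an example and Section 3 sets up the model. Section 4 states the results, Section 5 interprets them, and Section 6 concludes.

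## 2 Motivating Example

### 2.1 Moment Restrictions

We use the evidence aggregation example of Lim (2026). The effect $\phi$ in a study population is $-2$ or $2$, with equal probability. The effect $\theta$ in the target population lies in $[\phi-1,\phi+1]$. A binary signal points to the true $\phi$ with probability $p\in(1/2,1)$. The set $\Pi^F$ of all priors with this reduced-form marginal is partially identified.

Consider the restricted sets
$$\Pi^c=\{\pi\in\Pi^F:|\mathbb E_\pi[\theta]|\le c\},\qquad 0\le c\le1,$$
and the loss $f=1+\theta-\phi$. Its worst-case expectation is $1+c$ under $\Pi^c$. It rises to $2p+2(1-p)c$ after either signal, and it equals $2$ under $\Pi^F$. Dropping the restriction thus raises the loss by the fraction $(1-c)/(1+c)$, while conditioning raises it by $2p-1$ times that fraction.

No other nonnegative loss gives larger fractions. For the first, note that $\Pi^c\supseteq c\Pi^F+(1-c)\Pi^0$, and that $\Pi^0$ attains at least half of any worst-case loss under $\Pi^F$. For the second, write the likelihood of each signal as $1-p$ plus $2p-1$ times the indicator of an identified set.

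### 2.2 The Worst Case

In this family the two departures are proportional. Other prior sets hide their restrictions much better.

Let Nature draw signals about $\phi$ for as long as she likes and then guess $\phi$. Each draw ends her attempt in failure with probability $1-e^{-r}$. The bias $\theta-\phi$ is $1$ if she survives and guesses correctly, and is $-1$ otherwise. Take the closure of the set of priors that her strategies generate.

Conditioning on the DM's signal hands Nature one draw that carries no risk. It therefore raises losses by a factor of at most $e^r$. Removing the links between identified sets amounts to telling her $\phi$, which is worth much more. Theorem 1 shows that this construction is the worst case, and Proposition 1 gives the last column below.

| $p$ | Inflation from conditioning | Distance from partial identification: $\Pi^c$ | Distance: worst case |
|---|---|---|---|
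| 0.75 | 1% | 2% | 9.3% |
| 0.75 | 0.1% | 0.2% | 1.3% |
| 0.55 | 1% | 10% | 67.4% |
| 0.55 | 0.1% | 1% | 19.6% |

## 3 Model

### 3.1 Preliminaries

Let $(\Theta,d)$ be a compact metric space with $d\le1$. The data $Y$ take values in a Borel subset of Euclidean space. They have a jointly measurable density $\ell_y(\theta)=\ell(y\mid\theta)$ with respect to a $\sigma$-finite measure $\nu$.

The reduced-form parameter $\phi=\varphi(\theta)$ is the distribution of $Y$ under $\theta$. We assume that $\varphi$ is weakly continuous, and we choose the density to depend on $\theta$ only through $\phi$. The space $\Phi=\varphi(\Theta)$ and the identified sets $IS(\phi)=\varphi^{-1}(\phi)$ are then compact. We write $d_H(\phi,\phi')$ for the Hausdorff distance between $IS(\phi)$ and $IS(\phi')$.

A *prior set* is a nonempty, weakly closed, convex set $\Pi\subseteq\Delta(\Theta)$. Its worst-case expectation is
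$$h_\Pi(f)=\sup_{\pi\in\Pi}\pi(f),\qquad \pi(f)=\int f\,d\pi .$$
We use the same notation for other sets of measures, and $\|f\|$ is the supremum norm. Recall that a monotone sublinear functional on the continuous functions over a compact metric space equals $h_{\mathcal Q}$ for a compact convex set $\mathcal Q$ of nonnegative measures.

The next three definitions are from Lim (2026).

- A prior set is *consistent* if its members share a predictive distribution $\mu$.
- For a consistent set, let $\Pi_y$ be the set of posteriors given $y$. Let $\Pi^*\supseteq\Pi$ collect the averages $\int\pi_y\,\mu(dy)$ of measurable selections $\pi_y\in\Pi_y$. The set is *Aumann plausible* if $\Pi^*=\Pi$.
- A prior set is *partially identified* if, for some $\rho\in\Delta(\Phi)$, it collects the averages $\int\pi_\phi\,\rho(d\phi)$ of measurable selections from a measurable family of prior sets $\Pi_\phi\subseteq\Delta(IS(\phi))$.

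Let $\mathcal P$ be the class of partially identified sets. For such a set, $h_\Pi(f)=\int h_{\Pi_\phi}(f)\,\rho(d\phi)$ for continuous $f$ (Molchanov, 2017). The class contains every finite Minkowski mixture of prior sets that are each carried by one identified set.

Let $\mathcal K_\rho$ be the class of prior sets whose members all have reduced-form marginal $\rho$. These sets are consistent. Conversely, every consistent set lies in some $\mathcal K_\rho$ if mixtures of sampling distributions are identified, as they are in Section 2 and in the Gaussian location model.

### 3.2 Distances Between Prior Sets

Our main distance records how much two DMs can disagree about the relative loss of two actions:
$$D(\Pi,\Pi')=\log\sup_{f,g}\frac{h_\Pi(f)/h_\Pi(g)}{h_{\Pi'}(f)/h_{\Pi'}(g)},$$
where $f,g$ are continuous and strictly positive. This is Hilbert's projective metric applied to worst-case expectations. If $\Pi\subseteq\Pi'$, then $e^{D(\Pi,\Pi')}$ is the least constant $A$ such that $h_{\Pi'}(f)\le Ah_\Pi(f)$ for all continuous $f\ge0$.

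**Definition 1 (Aumann Gap).** The Aumann gap of a consistent prior set is $G(\Pi)=D(\Pi,\Pi^*)$.

We also use two additive distances. Let $d_{TV}(\Pi,\Pi')$ be the supremum of $|h_\Pi(f)-h_{\Pi'}(f)|$ over continuous $f:\Theta\to[0,1]$. Let $d_W(\Pi,\Pi')$ be the supremum over those $f$ that are also $1$-Lipschitz. These are the Hausdorff distances induced by the total variation and Wasserstein metrics, and
$$d_W\le d_{TV}\le D.$$
The distance to $\mathcal P$ means the infimum over its members.

### 3.3 Sequential Procedures

Let $Y_1,Y_2,\dots$ be independent draws from $\phi$. Let $\mathcal F_t$ be generated by the first $t$ draws and an independent randomization device. A *procedure* consists of a bounded stopping time $\tau\ge0$ and an $\mathcal F_\tau$-measurable decision that takes finitely many values. We write $\mathbb E_\phi$ for expectation given $\phi$, and $\mathbb E$ when $\phi\sim\rho$. The posterior of $\phi$ given $\mathcal F_t$ is $\rho_t$.

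**Definition 2 (Sequential Values).** For finite $\Phi$, the testing value is
$$V(r)=\sup_{(\tau,\hat\phi)}\ \min_{\phi\in\Phi}\ \mathbb E_\phi\big[e^{-r\tau}\mathbf 1\{\hat\phi=\phi\}\big].$$
For general $\Phi$ and a given $\rho$, the estimation risk is
$$B(r)=\inf_{(\tau,\hat\phi)}\ \mathbb E\big[1-e^{-r\tau}\big(1-d_H(\phi,\hat\phi)\big)\big].$$

Neither quantity involves a set of priors.

## 4 Theoretical Results

### 4.1 The Gap as a Discount Rate

The gap concerns a single observation, but it concerns every loss. A loss multiplied by a likelihood is another loss, so a bound on the gap survives any amount of updating. Let $\Pi_t$ be the posterior set after $t$ draws.

**Lemma 1.** *Suppose $\Pi\in\mathcal K_\rho$ and $G(\Pi)\le r$. For every continuous $f\ge0$ and bounded stopping time $\tau$,*
$$\mathbb E\big[e^{-r\tau}h_{\Pi_\tau}(f)\big]\le h_\Pi(f)\le\mathbb E\big[h_{\Pi_\tau}(f)\big].\tag{1}$$

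*Proof.* See Appendix B.1.

Conversely, discounted sampling generates prior sets with a small gap. Call a measurable map $a:\Phi\to\Theta$ a *selection* if $a(\phi)\in IS(\phi)$ for all $\phi$. Fix a nonempty menu of selections and a default selection $a_0$. A procedure $(\tau,\hat a)$ that chooses from the menu defines the prior
$$\pi(f)=\mathbb E\big[e^{-r\tau}f(\hat a(\phi))+(1-e^{-r\tau})f(a_0(\phi))\big].\tag{2}$$

**Lemma 2.** *The closure $\Pi^{(r)}$ of the set of priors (2) belongs to $\mathcal K_\rho$ and satisfies $G(\Pi^{(r)})\le r$.*

*Proof.* See Appendix B.2.

### 4.2 Exact Characterization

Suppose $\Phi$ is finite and $\rho$ has full support. For $\Pi\in\mathcal K_\rho$, define
$$\Pi_\phi=\{\pi(\cdot\mid\phi):\pi\in\Pi\},\qquad \bar\Pi=\sum_\phi\rho(\phi)\Pi_\phi .$$
The set $\bar\Pi$ keeps the DM's restrictions within identified sets and drops the links between them.

**Theorem 1.** *Suppose $\Phi$ is finite, $\rho$ has full support, and every identified set has at least two points. Every $\Pi\in\mathcal K_\rho$ satisfies*
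$$D(\Pi,\mathcal P)=D(\Pi,\bar\Pi),\tag{3}$$
*and for every $r\ge0$,*
$$\max\{D(\Pi,\mathcal P):\Pi\in\mathcal K_\rho,\ G(\Pi)\le r\}=-\log V(r).$$

*Proof.* See Appendix B.3.

The answer depends only on the likelihood. The reduced-form prior and the shapes of the identified sets play no role. Consistent tests exist, so $V(0)=1$, which recovers Lim's necessity result for these prior sets. The next proposition evaluates the bound.

**Proposition 1.**

1. *Let $\kappa$ be the smallest Kullback–Leibler divergence $D_{KL}(\phi\,\|\,\psi)$ over distinct $\phi,\psi\in\Phi$. If $\kappa<\infty$, then as $r\downarrow0$,*
$$-\log V(r)\sim\frac{r\log(1/r)}{\kappa}.$$
2. *In the example of Section 2, let $q=1-p$ and $\cosh\alpha=e^r/(2\sqrt{pq})$, where $r>0$. Then*
$$\frac1{V(r)}=\min_{m=0,1,2,\dots}2\,(q/p)^{m/2}\cosh(m\alpha).$$

*Proof.* See Appendix B.4.

### 4.3 General Reduced Forms

For lower bounds we use a continuous version of evidence aggregation. In a *box model*, the parameter is $\theta=(\phi,x)\in[0,1]^k\times[0,b]^k$ with $b>2$. The likelihood identifies $\phi$, does not depend on the bias $x$, and is otherwise arbitrary. The metric is $\min\{1,|\phi-\phi'|+|x-x'|\}$, where $|\cdot|$ is the maximum norm.

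**Theorem 2.**

1. *In every model, $\Pi\in\mathcal K_\rho$ and $G(\Pi)\le r$ imply $d_W(\Pi,\mathcal P)\le B(r)$.*
2. *In every box model, for every $\rho$ and $r>0$, some $\Pi\in\mathcal K_\rho$ satisfies $G(\Pi)\le r$ and*
$$d_W(\Pi,\mathcal P)\ge c_b\,B(r),\qquad c_b=\frac1{1+(b/(b-2))^k}.$$
*If $\rho$ is nonatomic, the same set satisfies $d_{TV}(\Pi,\mathcal P)\ge c_b$.*

*Proof.* See Appendix B.5.

Since $c_b\to1/2$ as $b\to\infty$, the general bound cannot be improved by more than a factor of two. The last statement explains the change of distance. Prior sets with arbitrarily small gaps can stay a fixed total variation distance from every partially identified set.

**Definition 3 (Regular Model).** A model is $(k,K)$-regular if there are statistics $g_1,\dots,g_k$ with values in $[0,1]$ whose means $u_j(\theta)=\mathbb E_\theta[g_j(Y)]$ are continuous and satisfy
$$d_H(\varphi(\theta),\varphi(\theta'))\le K\max_j|u_j(\theta)-u_j(\theta')|.$$

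Regularity says that the identified set is a Lipschitz function of finitely many moments. The *Gaussian box model*, in which $Y\sim N(\phi,I_k)$, is regular: let $g_j$ indicate that the $j$th coordinate of $Y$ is positive.

**Proposition 2.** *In a regular model, $B(r)=O(r^{1/3})$. In the Gaussian box model with uniform $\rho$, there is $c>0$ such that $B(r)\ge cr^{1/3}$ for all $r\in(0,1]$.*

*Proof.* See Appendix B.6.

### 4.4 Additive Gaps

A bound on $G$ controls even those losses that occur with tiny probability. The DM may know only that conditioning raises each loss in $[0,1]$ by at most $\varepsilon$ on average. The cube-root law survives this weakening. It also needs only consistency, which is the hypothesis of Lim's theorem.

**Theorem 3.** *For each $(k,K)$ there is a constant $C$ with the following property. In a $(k,K)$-regular model, if $\Pi$ is consistent and $d_{TV}(\Pi,\Pi^*)\le\varepsilon$ with $0<\varepsilon\le1/2$, then*
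$$d_W(\Pi,\mathcal P)\le C\,\varepsilon^{1/3}\log(1/\varepsilon).$$
*The exponent $1/3$ cannot be increased in the Gaussian box model of any dimension.*

*Proof.* See Appendix B.7.

An additive error is paid once for each history that the argument keeps separate. Locating $\phi$ among $N^k$ cells would therefore cost a factor of order $N^k$. The proof instead asks $O(\log N)$ binary questions about $\phi$, each of which can be answered by a counter that forgets most of the sample. Appendix A shows that the errors from these questions add, although the numbers of cells they create multiply.

## 5 Discussion

### 5.1 Behavioral Interpretation of the Distance

The distance in Theorem 1 measures what the DM can lose by conditioning. Consider a decision problem with finitely many actions, a strictly positive continuous loss, and randomization allowed. Let $R_n$ be its ex ante $\Gamma$-minimax risk with $n$ observations. Let $R_n^{\mathrm{cond}}$ be the ex ante worst-case risk of a conditional $\Gamma$-minimax rule, with ties broken arbitrarily. Both risks are computed under the DM's own prior set.

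**Proposition 3.** *Under the assumptions of Theorem 1, every $\Pi\in\mathcal K_\rho$ satisfies*
$$\sup\ \limsup_{n\to\infty}\frac{R_n^{\mathrm{cond}}}{R_n}=e^{D(\Pi,\mathcal P)},$$
*where the supremum is over decision problems. Problems with two actions suffice.*

*Proof.* See Appendix B.8.

A gap of at most $r$ for one observation therefore limits the large-sample inefficiency of conditioning to the factor $1/V(r)$. No smaller factor can be guaranteed.

### 5.2 Implications for Robust Bayesian Analysis

The results support an approximate form of Lim's recommendation. A DM with a small gap can replace her prior set by a partially identified one and change her valuations only slightly. The results also say how small the gap must be. In the last row of the table, a gap of a tenth of a percent is compatible with conditional rules that eventually lose almost twenty percent more than necessary.

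Precise data make the gap more informative. Suppose $Y\sim N(\phi,\sigma^2I_k)$ in a box model. Using $\lceil(\sigma/r)^{2/3}\rceil$ draws in Theorem 2 bounds the Wasserstein distance to $\mathcal P$ by $r+C_k(\sigma^2r)^{1/3}$.

## 6 Conclusion

The stability of the equivalence between Aumann plausibility and partial identification is governed by the cost of learning the reduced form sequentially. The relation is exact for finite reduced forms and yields a sharp cube-root law in regular models. We have not determined whether the logarithm in Theorem 3 is necessary, nor the best rate when the gap is itself measured in Wasserstein distance.

## Appendix A: Recombination

The following result may be of independent interest. Its constant does not depend on the number or size of the cells.

**Lemma A.1.** *Let a compact metric space $T$ be partitioned into nonempty compact cells $T_1,\dots,T_I$, and let $h$ be monotone and sublinear on $C(T)$. Let $A_1,\dots,A_J$ be unions of cells such that any two cells are separated by some $A_j$. Suppose that for all $j$ and $f$,*
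$$h(\mathbf 1_{A_j}f)+h(\mathbf 1_{T\setminus A_j}f)\le h(f)+\Delta_j\|f\|,$$
*and put $\Delta=\sum_j\Delta_j$. Then there are nonempty compact sets $C_i$ of nonnegative measures on $T_i$ such that*
$$\Big|h(f)-\sum_ih_{C_i}(f)\Big|\le4\Delta\|f\|\qquad\text{for all }f\in C(T).$$

*Proof.* Write $f_i=f|_{T_i}$. The unit ball of $C(T)$ is the product $\mathbb B=\prod_i\mathbb B_i$ of the unit balls of the spaces $C(T_i)$.

*Step 1: the mean of $h$ nearly depends on marginals alone.* Let $P_0$ be a finitely supported probability on $\mathbb B$. Define $P_j$ as the law of $\mathbf 1_{A_j}f+\mathbf 1_{T\setminus A_j}g$, where $f$ and $g$ are independent with law $P_{j-1}$.

The function $f\mapsto h(\mathbf 1_{A_j}f)+h(\mathbf 1_{T\setminus A_j}f)$ has the same mean under $P_j$ and $P_{j-1}$. It lies between $h$ and $h+\Delta_j$ on $\mathbb B$. Hence the means of $h$ under these two laws differ by at most $\Delta_j$.

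By induction, the restrictions of $f$ to the atoms generated by $A_1,\dots,A_j$ are independent under $P_j$, and each keeps its law under $P_0$. So $P_J$ is the product of the cell marginals of $P_0$. It follows that if finitely supported probabilities $P$ and $Q$ have the same cell marginals, then $|\int h\,dP-\int h\,dQ|\le2\Delta$.

*Step 2: an additive approximation.* Give the finitely supported signed measures on $\mathbb B$ the $\ell^1$ norm. A measure $\sigma$ whose cell marginals vanish equals $\frac12\|\sigma\|_1(P-Q)$ for some $P,Q$ as in Step 1. The functional $\sigma\mapsto\int h\,d\sigma$ therefore has norm at most $\Delta$ on this subspace. By the Hahn–Banach theorem, it agrees there with integration against some $e:\mathbb B\to[-\Delta,\Delta]$.

Put $a=h-e$. For every $f\in\mathbb B$, the measure
$$\delta_f-\sum_i\delta_{\mathbf 1_{T_i}f}+(I-1)\delta_0$$
has vanishing cell marginals, so it integrates $a$ to zero. Thus $a(f)=\sum_ia_i(f_i)$ for bounded functions $a_i$, and $|h-a|\le\Delta$ on $\mathbb B$.

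*Step 3: recovering sets of measures.* Write $h=h_{\mathcal Q}$ for a compact set $\mathcal Q$ of nonnegative measures. Let $\mathcal Q_i$ be the compact set of their restrictions to $T_i$. Define
$$c_i(q)=\sup_{g\in\mathbb B_i}[q(g)-a_i(g)],\qquad b_i(g)=\max_{q\in\mathcal Q_i}[q(g)-c_i(q)].$$
The maximum exists because $c_i$ is lower semicontinuous, and $b_i\le a_i$ on $\mathbb B_i$. For $q\in\mathcal Q$,
$$\sum_ic_i(q|_{T_i})=\sup_{f\in\mathbb B}[q(f)-a(f)]\le\Delta .$$
Hence $b(f)=\sum_ib_i(f_i)$ satisfies $|b-h|\le\Delta$ on $\mathbb B$. Now set
$$\gamma_i=\sup_{g\in\mathbb B_i}[b_i(g)-2b_i(g/2)],\qquad C_i=\{q\in\mathcal Q_i:c_i(q)\le\gamma_i\}.$$
Since $h$ is positively homogeneous, $\sum_i\gamma_i=\sup_{f\in\mathbb B}[b(f)-2b(f/2)]\le3\Delta$.

Fix $f\in\mathbb B$, and let $q_i$ attain $b_i(f_i/2)$. Then
$$b_i(f_i)\ge q_i(f_i)-c_i(q_i)=2b_i(f_i/2)+c_i(q_i),$$
so $q_i\in C_i$. Using $c_i\ge-a_i(0)$ and $a(0)\le\Delta$, we obtain
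$$\sum_ih_{C_i}(f)\ge\sum_iq_i(f_i)=2b(f/2)+2\sum_ic_i(q_i)\ge h(f)-4\Delta .$$
In the other direction, $\sum_ih_{C_i}(f)\le a(f)+\sum_i\gamma_i\le h(f)+4\Delta$. Homogeneity extends both bounds to all $f$. ∎

## Appendix B: Omitted Proofs

Throughout, $h=h_\Pi$, and functions of $\phi$ are also regarded as functions on $\Theta$.

### B.1 Proof of Lemma 1

For continuous $f$, $w,w'\in L^1(\rho)$ and $\pi\in\Pi$,
$$|\pi(wf)-\pi(w'f)|\le\|f\|\,\|w-w'\|_{L^1(\rho)}.$$
Continuous functions are dense in $L^1(\rho)$, so $\pi\mapsto\pi(wf)$ is continuous on $\Pi$. We may therefore compute $h(wf)$ over any countable dense subset of $\Pi$. This makes the suprema below measurable and supplies measurable near-maximizers.

The posterior of $\pi$ is $\ell_y\pi/\pi(\ell_y)$, and the denominator is the common predictive density. Thus, for every $\Pi\in\mathcal K_\rho$ and continuous $f$,
$$h_{\Pi^*}(f)=\int h(\ell_yf)\,\nu(dy).\tag{4}$$

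Now let $f\ge0$ and $G(\Pi)\le r$. For continuous $w\ge0$, equation (4) gives
$$h(wf)\le\int h(\ell_ywf)\,\nu(dy)\le e^rh(wf).\tag{5}$$
Each term is Lipschitz in $w\in L^1(\rho)$, because $\int\ell_y\,\nu(dy)=1$. So (5) holds for all nonnegative $w\in L^1(\rho)$.

Take $w=d\rho_t/d\rho$ and put $H_t=h_{\Pi_t}(f)$. Then (5) reads
$$H_t\le\mathbb E[H_{t+1}\mid\mathcal F_t]\le e^rH_t .$$
Thus $H_t$ is a submartingale and $e^{-rt}H_t$ is a supermartingale. Optional stopping gives (1). ∎

### B.2 Proof of Lemma 2

Randomization makes the set of priors (2) convex. Each has marginal $\rho$, and this property passes to the closure because $\varphi$ is continuous.

Let $\pi^1,\pi^2,\dots$ be priors of the form (2) that are dense in $\Pi^{(r)}$. Fix a continuous $f\ge0$ and an integer $I$. Let $i(y)$ be the least maximizer of $\pi^i(\ell_yf)$ over $i\le I$. Consider the procedure that observes $Y_1$ and then runs the procedure for $\pi^{i(Y_1)}$ on the remaining draws. Its prior $\pi$ satisfies
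$$\pi(f)=e^{-r}\int\max_{i\le I}\pi^i(\ell_yf)\,\nu(dy)+(1-e^{-r})\,\mathbb E[f(a_0(\phi))].$$
Drop the last term and let $I\to\infty$. Monotone convergence and (4) give $h_{\Pi^{(r)}}(f)\ge e^{-r}h_{(\Pi^{(r)})^*}(f)$. ∎

### B.3 Proof of Theorem 1

Let $\mathbf 1_\phi$ be the indicator of $IS(\phi)$, which is continuous because $\Phi$ is finite. We have $\Pi\subseteq\bar\Pi\in\mathcal P$ and
$$\bar h(f):=h_{\bar\Pi}(f)=\sum_\phi\rho(\phi)h_{\Pi_\phi}(f)=\sum_\phi h(\mathbf 1_\phi f).$$
Suppose $\Pi'\in\mathcal P$ satisfies $h\le Ah_{\Pi'}$ and $h_{\Pi'}\le A'h$ on nonnegative continuous functions. Then
$$\bar h(f)\le A\sum_\phi h_{\Pi'}(\mathbf 1_\phi f)=Ah_{\Pi'}(f)\le AA'h(f).$$
The least possible product $AA'$ is $e^{D(\Pi,\Pi')}$. This proves (3).

*Upper bound.* Give each procedure the scores $s_\phi=\mathbb E_\phi[e^{-r\tau}\mathbf 1\{\hat\phi=\phi\}]$. The posterior of $\pi$ is $\sum_\phi\rho_t(\phi)\pi(\cdot\mid\phi)$. Hence $h_{\Pi_t}(f)\ge\rho_t(\phi)h_{\Pi_\phi}(f)$ for every $\phi$ and $f\ge0$. By Lemma 1,
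$$h(f)\ge\mathbb E\big[e^{-r\tau}\rho_\tau(\hat\phi)h_{\Pi_{\hat\phi}}(f)\big]=\sum_\phi\rho(\phi)s_\phi h_{\Pi_\phi}(f)\ge\bar h(f)\min_\phi s_\phi .$$
Taking the supremum over procedures gives $h\ge V(r)\bar h$.

*Attainment.* The closure of the set of score vectors is compact and convex. By the minimax theorem, some $\lambda\in\Delta(\Phi)$ satisfies $\sup_s\sum_\phi\lambda_\phi s_\phi=V(r)$.

Choose distinct points $\theta^0_\phi,\theta^1_\phi\in IS(\phi)$. Apply Lemma 2 with default $a_0(\phi)=\theta^0_\phi$ and menu $\{a^\psi:\psi\in\Phi\}$, where $a^\psi(\phi)$ is $\theta^1_\phi$ if $\phi=\psi$ and $\theta^0_\phi$ otherwise. Call the resulting set $\Pi$.

Take a continuous $f\ge0$ with $f(\theta^0_\phi)=0$ and $f(\theta^1_\phi)=\lambda_\phi/\rho(\phi)$. The prior (2) gives $\pi(f)=\sum_\phi\lambda_\phi s_\phi$, so $h(f)=V(r)$. Choosing $a^\phi$ without sampling shows that $h(\mathbf 1_\phi f)=\lambda_\phi$, so $\bar h(f)=1$. By (3), $D(\Pi,\mathcal P)\ge-\log V(r)$. ∎

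### B.4 Proof of Proposition 1

*Part 1.* Let $\Lambda_t^{\phi\psi}$ be the log-likelihood ratio of $\phi$ to $\psi$ after $t$ draws. Stop and announce $\phi$ as soon as $\Lambda_t^{\phi\psi}\ge\log(1/r)$ for all $\psi\ne\phi$. By the maximal inequality for nonnegative supermartingales, the error probability is at most $|\Phi|r$.

Fix $0<\kappa'<\kappa$. We have $\mathbb E_\phi[e^{-\Lambda_1^{\phi\psi}}]\le1$ and $\mathbb E_\phi[\Lambda_1^{\phi\psi}]>\kappa'$. Chernoff's bound then shows that $P_\phi(\Lambda_t^{\phi\psi}<\kappa't)$ decays exponentially in $t$. Hence $\mathbb E_\phi[\tau]\le\log(1/r)/\kappa'+O(1)$. Truncating $\tau$ at a late date changes the scores arbitrarily little. Since $1-s_\phi\le P_\phi(\hat\phi\ne\phi)+r\mathbb E_\phi[\tau]$, we obtain
$$1-V(r)\le(1+o(1))\,r\log(1/r)/\kappa .$$

For the converse, take a procedure whose smallest score $1-\delta$ is within $r$ of $V(r)$. Then $\delta=O(r\log(1/r))$. Let $(\phi,\psi)$ attain $\kappa$, and put $n=\lceil r^{-1/2}\rceil$ and $E=\{\tau\le n,\ \hat\phi=\phi\}$. We have
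$$P_\psi(E)\le\delta,\qquad P_\phi(E)\ge1-\delta-\frac{\delta}{1-e^{-rn}}\to1 .$$
Wald's identity and the data processing inequality give
$$\kappa\,\mathbb E_\phi[\tau\wedge n]\ge P_\phi(E)\log\frac1{P_\psi(E)}-\log2\ge(1-o(1))\log(1/r).$$
Since $rn\to0$, we also have
$$\delta\ge\mathbb E_\phi[1-e^{-r(\tau\wedge n)}]\ge(1-o(1))\,r\,\mathbb E_\phi[\tau\wedge n].$$
This proves the matching bound. Finally, $-\log V(r)\sim1-V(r)$.

*Part 2.* Randomizing between a procedure and its mirror image shows that $V(r)$ is the supremum of the average of the two scores. Let $S_t$ be the difference between the counts of the two signals. Let $\mathbb E_0$ treat the signals as fair coin tosses. The two likelihood ratios against the fair coin are $(2\sqrt{pq})^t(p/q)^{\pm S_t/2}$. With the best terminal guess, the average score is
$$\mathbb E_0\left[M_\tau\,\frac{(p/q)^{|S_\tau|/2}}{2\cosh(\alpha S_\tau)}\right],\qquad M_t=\frac{\cosh(\alpha S_t)}{(\cosh\alpha)^t}.$$
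The process $M_t$ is a martingale with mean one. So the average score is at most $\max_m(p/q)^{m/2}/(2\cosh m\alpha)$, where the maximum exists because $e^{|\alpha|}>\sqrt{p/q}$. Now stop when $|S_t|$ first reaches a maximizer $m$. The stopped martingale is bounded, so truncations of this rule approach the bound. ∎

### B.5 Proof of Theorem 2

*Part 1.* Fix a procedure whose decision takes the values $\phi_1,\dots,\phi_J$. Let $p_j:\Theta\to IS(\phi_j)$ be a Borel nearest-point map. Let $\Pi^\circ$ be a countable dense subset of $\Pi$, and write $\pi_\tau$ for the posterior of $\pi$. For continuous $f$, define
$$H'(f)=\sup_{\pi\in\Pi^\circ}\pi_\tau(f\circ p_j)\quad\text{on the event }\{\hat\phi=\phi_j\}.$$
The functional $f\mapsto\mathbb E[\mathbf 1\{\hat\phi=\phi_j\}H'(f)]$ is monotone and sublinear. It depends only on the restriction of $f$ to $IS(\phi_j)$, and it takes the values $\pm P(\hat\phi=\phi_j)$ at $f=\pm1$. It is therefore $P(\hat\phi=\phi_j)$ times the worst-case expectation of a prior set on $IS(\phi_j)$. Summing over $j$ shows that $\mathbb E[H'(f)]=h_{\Pi'}(f)$ for some $\Pi'\in\mathcal P$.

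Let $f:\Theta\to[0,1]$ be $1$-Lipschitz. Then $|f(\theta)-f(p_j(\theta))|\le d_H(\varphi(\theta),\phi_j)$. All posteriors have marginal $\rho_\tau$, so
$$|h_{\Pi_\tau}(f)-H'(f)|\le\eta:=\mathbb E[d_H(\phi,\hat\phi)\mid\mathcal F_\tau].$$
Lemma 1 and $0\le H'(f)\le1$ now give
$$-\mathbb E\big[1-e^{-r\tau}(1-\eta)\big]\le h(f)-h_{\Pi'}(f)\le\mathbb E[\eta].$$
Since $\eta\le1-e^{-r\tau}(1-\eta)$, taking the infimum over procedures proves the claim.

*Part 2.* Let $\Pi$ be the set of Lemma 2 with menu $a^x(\phi)=(\phi,x)$, $x\in[0,b]^k$, and default $a_0(\phi)=(\phi,0)$. Take any $\Pi'\in\mathcal P$, with reduced-form prior $\rho'$ and conditional sets $\Pi'_\phi$. Put $\gamma=d_W(\Pi,\Pi')$. For $z\in[0,b]^k$ and $v\in[1,b-1]^k$, consider the $1$-Lipschitz losses
$$f_z(\phi,x)=(1-|x-z|)^+,\qquad g_v(\phi,x)=(1-|x-\phi-v|)^+ .$$

Define $c(\phi,z)=1-h_{\Pi'_\phi}(f_z)\ge0$. This function is measurable in $\phi$ and continuous in $z$. Choosing $a^z$ without sampling gives $h(f_z)=1$, so $\int c(\phi,z)\,\rho'(d\phi)\le\gamma$ for every $z$. Moreover,
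$$h_{\Pi'}(g_v)=1-\int c(\phi,\phi+v)\,\rho'(d\phi).$$
Average over $v$ and substitute $z=\phi+v\in[0,b]^k$. It follows that some $v$ satisfies
$$h_{\Pi'}(g_v)\ge1-(b/(b-2))^k\,\gamma .\tag{6}$$

On the other hand, $g_v(\phi,0)=0$. Given a procedure that chooses $\hat x$, let $\hat\phi$ be the coordinatewise projection of $\hat x-v$ onto $[0,1]^k$. Then $g_v(\phi,\hat x)\le1-|\hat\phi-\phi|=1-d_H(\phi,\hat\phi)$. Hence $h(g_v)\le1-B(r)$. Together with (6), this gives $\gamma\ge c_bB(r)$.

For the last claim, put $\gamma=d_{TV}(\Pi,\Pi')$ and replace $|\cdot|$ by $M|\cdot|$ in both losses, where $M\ge1$. Inequality (6) follows as before. For every $n$ and $v$, separating the events $\tau>n$ and $\tau\le n$ gives
$$h(g_v)\le e^{-rn}+\mathbb E\Big[\sup_z\rho_n\big(\{\phi:|\phi-z|<1/M\}\big)\Big].$$
The posterior $\rho_n$ is nonatomic, so the expectation vanishes as $M\to\infty$. Letting $n\to\infty$ afterwards gives $\gamma\ge c_b$. ∎

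### B.6 Proof of Proposition 2

Take $n$ draws and form the sample means of $g_1,\dots,g_k$. Announce the reduced form that corresponds to the nearest point of a finite $n^{-1/2}$-net of $u(\Theta)$. Regularity gives $B(r)\le rn+O(n^{-1/2})$. The choice $n=\lceil r^{-2/3}\rceil$ proves the first claim.

For the second, take a procedure with risk $\beta$. We may assume $\beta\le1/8$. Both $\mathbb E[1-e^{-r\tau}]$ and $\mathbb E|\hat\phi-\phi|$ are at most $\beta$. With $n=\lceil4\beta/r\rceil$, we have $1-e^{-rn}\ge3\beta$. Markov's inequality then gives
$$P(\tau\le n,\ |\hat\phi-\phi|\le3\beta)\ge1/3 .$$

Given $n$ draws, the posterior of the first coordinate $\phi_1$ depends only on the corresponding sample mean. Let $p_n(\cdot\mid\phi_1)$ be the density of that mean. Any estimate based on these draws is within $t$ of $\phi_1$ with probability at most
$$2t\int\sup_{\phi_1\in[0,1]}p_n(y\mid\phi_1)\,dy=2t\big(1+\sqrt{n/(2\pi)}\big)\le4t\sqrt n .$$
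Taking $t=3\beta$ yields $\beta^2(4\beta/r+1)\ge36^{-2}$. For $r\le1$, this implies $\beta\ge cr^{1/3}$. ∎

### B.7 Proof of Theorem 3

Sharpness follows from Theorem 2, Proposition 2 and $d_{TV}\le D$. In the proof of the bound, implied constants depend only on $(k,K)$.

For $\pi,\pi'\in\Pi$, the selection $g_j(y)\pi_y+(1-g_j(y))\pi'_y$ averages to $u_j\pi+(1-u_j)\pi'$. This measure therefore belongs to $\Pi^*$, as in Lim (2026). Consequently, for every continuous $f$,
$$h(u_jf)+h((1-u_j)f)\le h(f)+2\varepsilon\|f\|.\tag{7}$$

*Step 1: modular counters.* Fix an integer $N\ge3$, and put
$$R=N\lceil\log N\rceil,\qquad n=NR,\qquad\delta=2N^{-2}.$$
Fix $j$. Given $\theta$, let $S_t$ be binomial with parameters $(t,u_j(\theta))$. Let $U$ be independent and uniform on $\{0,\dots,R-1\}$, and define $Z_j=\lfloor(S_n+U)/R\rfloor$. Since $|Z_j-S_n/R|<1$, Hoeffding's inequality gives
$$P_\theta\big(|Z_j-Nu_j(\theta)|\ge2\big)\le2e^{-2R/N}\le\delta .\tag{8}$$

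Partition $\mathbb Z$ into sets $E_i$, each a union of residue classes modulo $m$. Put $w_i(\theta)=P_\theta(Z_j\in E_i)$. We claim that
$$\sum_ih(w_if)\le h(f)+2mn\varepsilon\|f\|.\tag{9}$$

For each residue $s$ modulo $mR$, let $w_s^t(\theta)=P_\theta(S_t+U\equiv s)$. These functions are continuous and satisfy
$$0\le w_s^t\le1/R,\qquad w_s^{t+1}=(1-u_j)w_s^t+u_jw_{s-1}^t .$$
Use sublinearity, and apply (7) to each of the $mR$ functions $w_s^tf$. This gives
$$\sum_sh(w_s^{t+1}f)\le\sum_sh(w_s^tf)+2m\varepsilon\|f\|.$$
At $t=0$ the weights are constants, so the sum equals $h(f)$. The residue of $S_n+U$ modulo $mR$ determines that of $Z_j$ modulo $m$. Grouping terms at $t=n$ by sublinearity proves (9).

*Step 2: separated cells.* For $a\in\{0,\dots,7\}^k$, put
$$v_a(\theta)=\prod_jP_\theta(Z_j\equiv a_j\bmod8).$$
Applying (9) with $m=8$, one coordinate at a time, gives
$$0\le\sum_ah(v_af)-h(f)\le O(n\varepsilon)\|f\|.\tag{10}$$

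Fix $a$. For $i\in\mathbb Z^k$, define the cell
$$T_{a,i}=\{\theta:|Nu_j(\theta)-a_j-8i_j|\le2\text{ for all }j\},$$
and discard the empty cells. The remaining cells are compact and disjoint. Their indices differ by at most $N$ in each coordinate. Let $T_a$ be their union. By (8), $v_a\le\delta$ outside $T_a$.

The functional $h_a(f)=h(\mathbf 1_{T_a}v_af)$ is monotone and sublinear on $C(T_a)$. It is zero if $T_a$ is empty. For $f\in C(\Theta)$,
$$|h_a(f)-h(v_af)|\le\delta\|f\|.\tag{11}$$

*Step 3: binary questions.* Fix a coordinate $j$, a prime $p$, and a set $E$ of residues modulo $p$. Let $A$ be the union of the cells $T_{a,i}$ with $i_j\bmod p\in E$. Put
$$w(\theta)=P_\theta\big(\lfloor(Z_j-a_j+4)/8\rfloor\bmod p\in E\big).$$
On $T_{a,i}$, the integer part equals $i_j$ with probability at least $1-\delta$, by (8). Hence $wv_a$ is uniformly within $\delta$ of $\mathbf 1_Av_a$ on $\Theta$. Likewise, $(1-w)v_a$ is within $\delta$ of $\mathbf 1_{T_a\setminus A}v_a$.

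Extend $f\in C(T_a)$ continuously to $\Theta$ without increasing its norm. Apply (9) to $v_af$ with $m=8p$, and use (11). We obtain
$$h_a(\mathbf 1_Af)+h_a(\mathbf 1_{T_a\setminus A}f)\le h_a(f)+(16pn\varepsilon+3\delta)\|f\|.$$

Take the smallest primes in order until their product exceeds $N$. By Chebyshev's estimate $\sum_{p\le x}\log p\asymp x$, each of them is $O(\log N)$, and so is the sum of their logarithms. For each $j$ and each such $p$, use one set $A$ for each binary digit of $i_j\bmod p$. This gives $O(\log N)$ sets. They separate all cells by the Chinese remainder theorem. Lemma A.1 therefore applies to $h_a$ with
$$\Delta=O(n\varepsilon\log^2N+\delta\log N).$$

Sum over $a$ and use (10) and (11). We obtain compact sets $C_c$ of nonnegative measures on the cells $T_c$, indexed by $c=(a,i)$, such that
$$\Big|h(f)-\sum_ch_{C_c}(f)\Big|\le\gamma\|f\|,\qquad\gamma=O\big(\varepsilon N^2\log^3N+1/N\big).\tag{12}$$

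*Step 4: a partially identified set.* Since $d_W\le1$, we may assume $\gamma\le1/2$. Let $m_c^+$ and $m_c^-$ be the largest and smallest masses in $C_c$, and let $M=\sum_cm_c^+$. Applying (12) to $f=\pm1$ gives
$$|M-1|\le\gamma,\qquad\sum_c(m_c^+-m_c^-)\le2\gamma .$$

Choose $\theta_c\in T_c$, and modify every measure in $C_c$ in three stages.

1. Push it onto $IS(\varphi(\theta_c))$ by a Borel nearest-point map. By regularity, no point moves more than $4K/N$.
2. Add an atom at $\theta_c$ that raises its mass to $m_c^+$.
3. Divide it by $M$.

The Minkowski sum of the closed convex hulls of the modified sets is a set $\Pi'\in\mathcal P$. For $1$-Lipschitz $f:\Theta\to[0,1]$, the three stages change $\sum_ch_{C_c}(f)$ by at most $4KM/N$, $2\gamma$ and $\gamma$, respectively. Thus
$$d_W(\Pi,\Pi')=O\big(\varepsilon N^2\log^3N+1/N\big).$$
For small $\varepsilon$, the choice $N=\lceil\varepsilon^{-1/3}/\log(1/\varepsilon)\rceil$ gives the stated bound. Enlarging $C$ covers the remaining $\varepsilon\le1/2$. ∎

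### B.8 Proof of Proposition 3

Write $L_\sigma$ for the loss of a randomized action $\sigma$, and put
$$v=\sum_\phi\rho(\phi)\min_\sigma h_{\Pi_\phi}(L_\sigma).$$
On each identified set, the risk function of any rule equals $L_\sigma$ for some $\sigma$. Its worst-case expectation under $\bar\Pi$ is therefore at least $v$. By (3), $R_n\ge e^{-D(\Pi,\mathcal P)}v$. A conditional rule satisfies
$$R_n^{\mathrm{cond}}\le\mathbb E\big[\min_\sigma h_{\Pi_n}(L_\sigma)\big]\le\mathbb E\Big[\min_\sigma\sum_\psi\rho_n(\psi)h_{\Pi_\psi}(L_\sigma)\Big].$$
The last expression tends to $v$, because $\rho_n$ concentrates on the true $\phi$. This proves the upper bound.

For the lower bound, fix a continuous $f>0$ and $\eta\in(0,1)$. Let the first action have loss $f$. Let the second have the constant loss $(1-\eta)h_{\Pi_\phi}(f)$ on each $IS(\phi)$. All posteriors agree about the second action, so the conditional worst-case loss is linear in the mixing probability.

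As $\rho_n$ concentrates on $\phi$, we have $h_{\Pi_n}(f)\to h_{\Pi_\phi}(f)$. The conditional rule thus chooses the second action with probability tending to one, and $R_n^{\mathrm{cond}}\to(1-\eta)h_{\bar\Pi}(f)$. Always choosing the first action shows that $R_n\le h(f)$. Take the supremum over $f$ and $\eta$, and use (3). ∎
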